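# Limits of Polynomial Formal Verification of Multi-Operand Adders by Symbolic Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard circuits for adding two numbers can be verified in polynomial time by building a BDD for every signal. The sum of many numbers still has polynomial output BDDs, so it is natural to expect the same guarantee for multi-operand adders.

We prove that this depends on the architecture. For $m$ operands of $n$ bits, symbolic simulation is polynomial for trees of the standard two-operand adders, and for the carry save array followed by such an adder. For the Wallace tree with its usual wiring and for balanced 4:2 compressor trees, every static variable ordering gives some signal a BDD of size $2^{\Omega(\min(n,\sqrt m))}$. For one regular wiring of the compressor tree, followed by a ripple carry adder, this exponent is optimal up to a constant factor and an additive $O(\log mn)$. The same circuit can be verified in polynomial time if the ordering may change during the simulation.

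## 1 Introduction

A formal verification tool is most useful when its run time can be bounded in advance. For *Binary Decision Diagrams* (BDDs), Drechsler [1] showed how to obtain such a bound: if all signals of a circuit have polynomial BDDs under one variable ordering, then symbolic simulation is polynomial. He applied this to the *Ripple Carry Adder* (RCA), the *Conditional Sum Adder* (CoSA) and the *Carry Look Ahead Adder* (CLA). The approach has since been extended to prefix adders [2] and tree-like circuits [3], and the adder bounds have been sharpened and machine-checked [4]. The exponential lower bounds for multiplication [5] and shifted addition [6] concern functions whose outputs already have large BDDs.

Multipliers and dot product units add many numbers at once, and for this operation the output BDDs are polynomial. Burch [7] exploited this by making the partial product bits of a multiplier independent, an approach developed further in [8]. Polynomial bounds for verifying such summation circuits are known for word-level methods [9, 10]. To our knowledge, the question of [1] has not been studied for them: *do the BDDs of the internal signals stay polynomial when many operands are added?*

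We answer this question for the common architectures. The table gives the run time of symbolic simulation for $n$ operands of $n$ bits. The lower bounds hold for every final adder, while the upper bounds in the last two rows assume a final RCA.

| Circuit (see Section 3) | Best static ordering | With reordering |
|---|---|---|
| Adder tree, carry save array | polynomial | polynomial |
| Wallace tree, compressor trees | $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$ | $n^{O(\log n)}$ |
| Sum-first compressor tree | $2^{\Theta(\sqrt n)}$ | polynomial |

The lower bounds limit this method of verification and do not apply to the word-level methods above. Their cause is a conflict between orderings. The outputs require the inputs to be read roughly column by column, while the carry bits near the root of the tree require them to be read roughly operand by operand. In the sum-first compressor tree every signal has a polynomial BDD under some ordering, but no ordering serves all signals. Reordering is known to strengthen BDD-based proof systems on formulas constructed for that purpose [11]. Here such a gap occurs in a textbook circuit.

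The lower bound ends in Bryant's example of an ordering-sensitive function [12] and uses a row-or-column alternative of the kind found in [13]. One upper bound counts wires across a cut, as in [14]. The main new step is to find Bryant's function inside a carry save tree.

Section 2 fixes the notation and Section 3 describes the circuits. Section 4 treats the polynomial cases and Section 5 proves the lower bound. Section 6 gives upper bounds for the trees, and Section 7 closes with open problems.

## 2 Notation and Definition

### 2.1 Multi-Operand Adder Function

For an integer $A\ge0$, let $A[c]$ be its bit of weight $2^c$. The inputs are $m\ge3$ operands $X_1,\dots,X_m$ of $n$ bits. The variables $X_1[c],\dots,X_m[c]$ form *column* $c$. The outputs are
$$s_c=(X_1+\dots+X_m)[c]\qquad(0\le c<n).$$
All circuits are cut off after column $n-1$. Since no wire leads to a lower column, we may treat internal words as unbounded integers. A *partial sum* is the sum of the terms $2^cX_i[c]$ over some set of input variables.

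Let $T_j(A)$ be $A$ with all bits below position $j$ cleared, so $T_j(A)=A$ for $j\le0$. If $T_j(A')=A'$, then $T_j(A+A')=T_j(A)+A'$. For $a\le b$ it follows that
$$T_b(T_a(A)+A')=T_b(A+T_a(A')),\tag{1}$$
because both sides equal $T_b(T_a(A)+T_a(A'))$.

### 2.2 Binary Decision Diagrams

BDDs are reduced and ordered, and their size includes the terminals. A *cut* of an ordering splits it into an initial segment of *read* variables and the remaining *unread* variables. The *subfunctions* of $f$ at a cut are the distinct functions obtained by assigning constants to the read variables. The *width* of $f$ is the largest number of subfunctions at any cut. We use the following standard facts [12, 15].

- A function of width $\omega$ has a BDD of size at least $\omega$ and at most $mn\omega+2$.
- A Boolean combination of $k$ functions of width at most $\omega$ has width at most $\omega^k$.
- Fixing variables to constants does not increase the number of subfunctions at a cut.

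For an integer $B\ge0$, the ordering $\pi_B$ sorts the variables $X_i[c]$ by $i+Bc$, with the lower column first in case of a tie. Thus $\pi_0$ reads operand by operand. The ordering $\pi_m$ reads column by column and generalizes the interleaved ordering of [1].

### 2.3 Symbolic Simulation

*Symbolic simulation* builds the BDD of each signal from the BDDs of its predecessors, starting at the inputs. Full adders and multiplexers are realized by gate networks of constant size. The simulation is *static* if one ordering is used throughout.

**Remark 1** (see [1]). If a circuit has $(mn)^{O(1)}$ gates and all its signals have width at most $\omega$ under one ordering, then static simulation takes time $(mn\omega)^{O(1)}$.

In a simulation *with reordering*, BDDs that are no longer needed are released, and the ordering may change between gates. A BDD can be converted to a given new ordering in time polynomial in the number of variables and in its old and new sizes [16].

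## 3 Circuit Realization

### 3.1 Adder Tree

An *adder tree* is a binary tree of any shape whose leaves are the operands and whose inner nodes are RCAs, CoSAs or CLAs as in [1], with incoming carry 0.

The following variant, which we call the *block adder*, has logarithmic depth. Split the columns into blocks of $b=\lceil\log_2m\rceil$ columns. In each block, add the $m$ pieces by a balanced tree of $2b$-bit RCAs. Each wire advances by one tree level or one column, so this takes depth $O(\log m)$. The results of the even blocks do not overlap and form one word, and the results of the odd blocks form another. A CLA adds these two words. The circuit has size $O(mn)$ and depth $O(\log mn)$.

### 3.2 Carry Save Array

A *Carry Save Adder* (CSA) $u$ turns three words into a sum word $S_u$ and a carry word $C_u$. Its full adder $(u,c)$ reads bit $c$ of each input word and produces $S_u[c]$ and $C_u[c+1]$. The bit $C_u[0]$ is 0.

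A *carry save network* is an acyclic network of $m-2$ CSAs followed by a correct two-operand *final adder*. Each operand and each CSA output word is used exactly once.

The *carry save array* is the chain $u_1,\dots,u_{m-2}$. Here $u_1$ adds $X_1,X_2,X_3$, and $u_t$ adds $X_{t+2}$ to the two outputs of $u_{t-1}$. Its final adder is an RCA, CoSA or CLA.

### 3.3 Wallace Tree

The *Wallace tree* [17] works in layers $1,2,\dots$, each of which receives a list of words. The first list is $X_1,\dots,X_m$. CSA number $t$ of a layer adds the words in positions $3t-2,3t-1,3t$. Its sum word and carry word take positions $2t-1$ and $2t$ of the next list. The at most two leftover words are appended to that list in order. After $O(\log m)$ layers, two words remain and enter the final adder. Throughout, "Wallace tree" refers to this wiring.

### 3.4 Compressor Tree

Let $m=2^{h+1}$. A *compressor tree* is a complete binary tree of height $h$ whose inner nodes are 4:2 compressors [18], each built from two CSAs. Every node $v$ delivers two words $S_v,C_v$. For the $i$-th leaf from the left, these are $X_{2i-1},X_{2i}$.

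Let $v$ have left child $L$ and right child $R$. A first CSA $v'$ adds $S_L$, $C_L$ and one word of $R$. A second CSA, also denoted $v$, adds $S_{v'}$, $C_{v'}$ and the other word of $R$. The choice of the word may differ from node to node. The tree is *sum-first* if $v'$ always takes $S_R$. The words of the root enter the final adder.

## 4 Polynomial Verification

We start with two versions of the familiar argument that a BDD for a sum only has to remember the carry.

**Lemma 1.** *Suppose that all columns below $q$ are read at some cut, and let $k\ge0$. If $c<q+k$, or if no variable in a column $\ge q+k$ is read, then $s_c$ has at most $m2^k$ subfunctions at this cut.*

*Proof.* For $c<q$ the subfunctions are constants. Otherwise, let $Q<m2^{q+k}$ be the partial sum of the read variables in the columns up to $c$. The unread variables contribute a multiple of $2^q$, so the subfunction is determined by $\lfloor Q/2^q\rfloor$. ∎

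**Lemma 2.** *Let $P_1,\dots,P_k$ be partial sums. Let $\varphi$ be a Boolean function of $k$ words that has width $\omega$ when their bits are ordered by increasing weight. Then $\varphi(P_1,\dots,P_k)$ has width at most $\omega(2m)^k$ under $\pi_m$.*

*Proof.* At a cut in column $c$, the bits of each $P_t$ below position $c$ are known. They leave one of at most $\omega$ subfunctions of $\varphi$. The other bits of $P_t$ depend on its read part $Q_t$ only through $\lfloor Q_t/2^c\rfloor<2m$. ∎

For a two-operand adder and $i\le j$, let $g_{j,i}$ be the carry produced by adding columns $i,\dots,j$ alone. Let $p_{j,i}$ indicate that the two words differ in each of these columns. Both functions have constant width in the interleaved ordering.

A sub-adder that starts in column $i$ with constant incoming carry $\gamma$ has the carries $g_{j,i}\vee\gamma p_{j,i}$. Each of its sum bits is the EXOR of a carry and some $p_{j,j}$. Hence every signal of an RCA, CoSA or CLA is a combination of a constant number of input bits and functions $g_{j,i},p_{j,i}$.

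### 4.1 Adder Tree

In an adder tree and in the block adder, both inputs of each two-operand adder are partial sums. By Lemma 2, every signal has width $m^{O(1)}$ under $\pi_m$. Remark 1 now gives the first result.

**Theorem 1.** *Static symbolic simulation under $\pi_m$ is polynomial for every adder tree and for the block adder.*

### 4.2 Carry Save Array

For a CSA $u$ with inputs $Y,Y',Y''$ and an integer $j$, define
$$U_j(u)=T_j(S_u)+T_{j+1}(C_u).$$
This is the total output of the full adders in the columns $\ge j$. Therefore
$$U_j(u)=T_j(Y)+T_j(Y')+T_j(Y'').\tag{2}$$
The definition alone gives
$$T_j(S_u)+T_j(C_u)=T_j(U_{j-1}(u)),\tag{3}$$
and for $j\ge0$,
$$S_u[j]=U_j(u)[j],\qquad C_u[j]=U_j(u)[j]\oplus U_{j-1}(u)[j].\tag{4}$$
We use the same definition for the leaves of a compressor tree, where (3) and (4) hold as well.

The next proof expresses the folklore observation that the diagonals of the array are ripple carry chains.

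**Theorem 2.** *Static symbolic simulation under $\pi_m$ is polynomial for the carry save array with a final RCA, CoSA or CLA.*

*Proof.* Define partial sums by
$$P_{1,j}=T_j(X_1)+T_j(X_2)+T_j(X_3),\qquad P_{t,j}=P_{t-1,j-1}+T_j(X_{t+2}).$$
By (2) and (3), $U_j(u_t)=T_j(U_{j-1}(u_{t-1}))+T_j(X_{t+2})$. Induction yields $U_j(u_t)=T_j(P_{t,j})$. By (4), every signal in the chain is thus a combination of a constant number of bits of partial sums.

Let $S,C$ be the inputs of the final adder. By (3), their bits in the columns $i,\dots,j$ have the weighted sum
$$V=T_i(P_{m-2,i-1})-T_{j+1}(P_{m-2,j}).$$
The two words differ in all these columns exactly if $V[i]=\dots=V[j]=1$. Moreover, $g_{j,i}=V[j+1]$. Hence
$$p_{j,i}=\bigwedge_{c=i}^{j}P_{m-2,i-1}[c],\qquad g_{j,i}=P_{m-2,i-1}[j+1]\oplus P_{m-2,j}[j+1].$$
By Lemma 2, all signals have width $m^{O(1)}$. ∎

## 5 Exponential Lower Bound

### 5.1 Carry Save Networks

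A *level function* assigns an integer $\ell(u)$ to each CSA such that

- $\ell(v)\ge\ell(u)$ if $S_u$ enters $v$, and
- $\ell(v)\ge\ell(u)+1$ if $C_u$ enters $v$.

A word between two CSAs is *tight* if its inequality is an equality. The full adder $(u,c)$ lies on *diagonal* $c-\ell(u)$. A wire of a tight word stays on its diagonal. Every other wire between full adders leads to a smaller diagonal.

A *supply path* for $v$ is a path of words that starts with an operand, continues with zero or more non-tight sum words, and ends at an input of $v$. The levels strictly increase along it.

A *front* is a set $F$ of CSAs with a *root* $r\in F$ and the following properties.

1. For $u\in F\setminus\{r\}$, the word $C_u$ is tight, and every tight output of $u$ enters a member of $F$.
2. Every member of $F$ has a supply path.

From every member of $F$, the carry words lead to $r$.

A *gadget* is a pair $(u,w)$ of members of $F\setminus\{r\}$ such that

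- the three inputs of $u$ are operands,
- both $S_u$ and $C_u$ enter $w$,
- the third input of $w$ is the last word of a supply path, and
- $S_w$ is not tight.

Then $\ell(w)=\ell(u)+1$, and $C_u$ is the only tight input of $w$. Distinct gadgets share no CSA.

A gadget can compute the OR of two neighbouring bits of an operand. The next lemma shows that a single diagonal can compute the AND of these ORs.

**Lemma 3.** *Let $(u_1,w_1),\dots,(u_k,w_k)$ be $k\ge1$ distinct gadgets of a front, and let $Y_i$ be an operand of $u_i$. Let $J$ be an integer and write $c(v)=J+\ell(v)$. Assume $c(u_i)\ge0$ for all $i$, and $c(r)\le n-2$. Put*
$$\alpha_i=Y_i[c(u_i)],\qquad\beta_i=Y_i[c(u_i)+1].$$
*Then all other variables can be fixed such that*
$$C_r[c(r)+1]=\bigwedge_{i=1}^k(\alpha_i\vee\beta_i).$$

*Proof.* Ignore all CSAs from which $r$ cannot be reached. Let $G$ be the set of CSAs reached from $w_1,\dots,w_k$ by a nonempty path of tight words. Then $r\in G\subseteq F$, and $G$ contains no $u_i$ and no $w_i$.

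*Supply bits.* Choose one supply path for each $v\in G$. For each $w_i$ choose two: the path $Y_i,S_{u_i}$, and a path ending with its third input. The *supply bit* of a path for $v$ is bit $c(v)$ of its first word. In particular, $\beta_i$ is a supply bit.

The chosen paths end with pairwise different words. We claim that two paths whose supply bits lie in the same column $c$ have no word in common. Each word enters only one CSA, and each CSA has only one sum word, so the two paths would agree from a common word onwards. Both stop on reaching level $c-J$, so they would end with the same word. This proves the claim. In particular, the supply bits are distinct variables.

For each $i$, set bit $c(u_i)$ of a second operand of $u_i$ to 1. Neither this bit nor $\alpha_i$ is a supply bit, because every chosen path that enters $u_i$ continues to a higher level. Set all variables to 0 except for these ones, the $\alpha_i$ and the supply bits.

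*Diagonals above $J$.* Full adders on these diagonals receive values only from each other and from the inputs, and the only nonzero inputs they receive are supply bits. By the claim and induction in topological order, each of them has at most one input that is not constantly 0. It passes this bit to its sum output and produces no carry.

Consequently, each supply bit for $v$ arrives unchanged at $(v,c(v))$. Apart from these bits, the $\alpha_i$ and the constant ones, only zeros enter diagonal $J$.

*The gadgets.* The full adder $(u_i,c(u_i))$ receives $\alpha_i,1,0$, so its carry is $\alpha_i$. Set the supply bit for the third input of $w_i$ to 1. Then $(w_i,c(w_i))$ receives $\alpha_i,\beta_i,1$, so its carry is $y_i=\alpha_i\vee\beta_i$. The sum outputs of these two full adders leave diagonal $J$ and cannot influence it again. Full adders on diagonal $J$ that belong neither to a chosen gadget nor to $G$ receive only zeros.

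*The conjunction.* The full adders $(v,c(v))$ with $v\in G$ form a circuit whose inputs are the $y_i$, one supply bit per full adder, and zeros. All its carries are consumed internally, except for $f=C_r[c(r)+1]$. Since full adders preserve the weighted sum,
$$\sum_{i=1}^k2^{c(w_i)+1}y_i+Z=2^{c(r)+1}f+Z'.\tag{5}$$
Here $Z$ is the weighted sum of the supply bits for $G$, and $Z'\ge0$ is the weighted sum of the sum bits that leave this circuit.

Fix the supply bits for $G$ in topological order such that, for $y_1=\dots=y_k=1$, every full adder of this circuit receives an even number of ones. For this input, $Z'=0$ and the left side of (5) is positive. So $f=1$, and the left side equals $2^{c(r)+1}$. If some $y_i$ is 0, the left side is smaller, which forces $f=0$. ∎

**Theorem 3.** *Let a carry save network have a front with $N\ge1$ gadgets, and let $D$ be an integer with $\ell(r)-\ell(u)\le D$ for each of these gadgets $(u,w)$. Let $K$ be an integer with $1\le K\le n-1-D$. Under every ordering, an output or a bit of $C_r$ has a BDD of size at least*
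$$2^{\min(K,\;N/(K+D))}.$$

*Proof.* Consider the first cut at which one of the columns $0,\dots,K$ is completely read. Each of the other $K$ columns then contains an unread variable.

*Case 1: each of these $K$ columns also contains a read variable.* Keep one read and one unread variable in each of them. These variables form two $K$-bit numbers $a$ and $b$, respectively. Set one variable of the completely read column to 1, so that this column only propagates a carry. Set all remaining variables to 0.

Now $s_{K+1}=1$ holds exactly if $a+b\ge2^K$. For a given $a$, exactly $a$ values of $b$ satisfy this. Hence $s_{K+1}$ has at least $2^K$ subfunctions.

*Case 2: one of these columns is completely unread.* For each gadget $(u,w)$, choose an operand $Y$ of $u$. It has a read bit and an unread bit in the columns $0,\dots,K$. So there is a $c$ with $0\le c<K$ such that exactly one of $Y[c]$ and $Y[c+1]$ is read.

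Assign the diagonal $J=c-\ell(u)$ to this gadget. Since
$$0\le J+\ell(r)\le K+D-1\le n-2,$$
some $k\ge N/(K+D)$ gadgets have the same $J$, and Lemma 3 applies to them. It restricts a bit of $C_r$ to $\bigwedge_i(\alpha_i\vee\beta_i)$, where exactly one variable of each pair is read. Every conjunction of a subset of the $k$ unread variables occurs as a subfunction, so there are at least $2^k$ subfunctions. ∎

### 5.2 Wallace Tree

Let $m\ge72$ and take the layer of a CSA as its level. This is a level function in which no sum word is tight. The list of layer $\ell$ has at least $\mu_\ell=(2/3)^{\ell-1}m$ words. Let $\Lambda$ be the last layer with $\mu_\Lambda\ge16$. Then $\Lambda\ge3$ and $\mu_\Lambda<24$.

Call CSA number $t$ of layer $\ell\le\Lambda$ *regular* if $t\le\mu_\ell/4$. Since $3t\le\mu_\ell-4$, this CSA exists and receives no leftover word. For $\ell\ge2$, it receives the sum word of CSA number $\lfloor3t/2\rfloor$ of the previous layer, which is again regular. Thus every regular CSA has a supply path.

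Let $F$ consist of the CSAs of the layers $\ell\le\Lambda$ whose numbers satisfy
$$2\le t\le2+\mu_\ell/24.$$
All of them are regular. Layer $\Lambda$ contributes only $t=2$, which we take as the root. For $\ell<\Lambda$, the carry word of number $t$ enters number $t'=\lceil2t/3\rceil$ of the next layer, and $0\le t'-2\le\frac23(t-2)$. So this CSA also lies in $F$, and $F$ is a front.

For $1\le q\le m/72$, both outputs of CSA $3q+1$ of layer 1 enter CSA $2q+1$ of layer 2. The third input of the latter is the sum word of CSA $3q+2$ of layer 1. This gives $N=\lfloor m/72\rfloor$ gadgets, with $D=\Lambda-1=O(\log m)$.

### 5.3 Compressor Tree

Let $m\ge8$, let $F$ contain all CSAs, and let $r$ be the second CSA of the root. Put $\ell(r)=0$ and choose the other levels such that all carry words between CSAs are tight.

A sum word $S_u$ enters the same CSA as $C_u$, unless $u$ is the second CSA of a right child. In that case it enters the other CSA of the parent, whose level is $\ell(u)$ or $\ell(u)+2$. Hence $\ell$ is a level function.

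The sum words of first CSAs and of left children are not tight. Following them backwards gives a supply path for every CSA, so $F$ is a front. The two CSAs of any left child of height 1 form a gadget. This gives $N=m/8$ and $D=2h$.

**Theorem 4.** *Consider the Wallace tree or any compressor tree, with any final adder. Under every ordering, some signal has a BDD of size $2^{\Omega(\min(n,\sqrt m))}$.*

*Proof.* We may assume $m\ge72$. In both cases $N=\Omega(m)$ and $D=O(\log m)$. If $n\ge2D+2$, apply Theorem 3 with $K=\min(\lceil\sqrt m\rceil,\,n-1-D)$. Otherwise $n=O(\log m)$, and the parity function $s_0$ already needs $m=2^{\Omega(n)}$ nodes. ∎

The bound concerns a single BDD, so it holds for every order of processing the gates and is not affected by releasing BDDs.

**Remark 2.** The column ordering $\pi_m$ does considerably worse. Let $m\ge72$ and $n>\Lambda$. Apply Lemma 3 to the gadgets of Section 5.2 with $J=-1$, and cut after column 0. This exhibits a signal of the Wallace tree with at least $2^{\lfloor m/72\rfloor}$ nodes.

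## 6 Upper Bounds and Reordering

In this section the final adder is an RCA with input words $S,C$. A *word bit* is a bit of an operand or of a CSA output. The carry into column $c$ of the RCA equals $s_c\oplus S[c]\oplus C[c]$. Every signal is therefore a combination of a constant number of word bits and outputs, and it suffices to bound the widths of these.

Let $H=O(\log m)$ be the largest number of CSAs on a path. A word bit in column $j$ is computed within the columns $j-H,\dots,j$.

### 6.1 Wallace Tree and Compressor Trees

**Lemma 4.** *In the Wallace tree and in every compressor tree, each word bit has width $2^{O((B+\log m)\log m)}$ under $\pi_B$.*

*Proof.* For a word or a CSA, let $e(\cdot)$ be the largest index of an operand from which it can be reached. We need two facts.

(a) For any $B+1$ consecutive indices, $O(B+\log m)$ CSAs $v$ have $e(v)$ among them.

(b) For any $i$, $O(\log m)$ CSAs $v$ have an input $Y$ with $e(Y)\le i<e(v)$.

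In a compressor tree, these CSAs belong to nodes whose range of operands meets the given interval or contains $i$, respectively. Both facts follow.

In the Wallace tree, $e$ is non-decreasing along each list. So (b) holds with at most one CSA per layer. If $x$ words of a list have their $e$-value in the interval, then at most $(x+2)/3$ CSAs of that layer do. The next list has $x'\le2(x+2)/3+2$ such words, that is, $x'-10\le\frac23(x-10)$. Summing over the layers gives (a).

At a cut of $\pi_B$, the read variables of column $c$ belong to the first $i_c$ operands, where
$$i_c\le i_{c-1}\le i_c+B+1.$$
Call the full adder $(v,c)$ *finished* if $e(v)\le i_c$. It then depends only on read variables, so its outputs have at most two subfunctions.

Consider an output of an unfinished full adder. Its subfunction is determined by the values on the wires in its input cone that lead from read variables or finished full adders to unfinished ones. If such a wire belongs to the word $Y$ and enters $(v,c)$, then $e(v)>i_c$ and $e(Y)\le i_c+B+1$. By (a) and (b), there are $O(B+\log m)$ such wires in each of the at most $H+1$ relevant columns. ∎

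### 6.2 Sum-First Compressor Tree

This tree has an arithmetic description that gives better bounds. By (2) and (3),
$$U_j(v)=T_j\big(U_{j-1}(v')+T_j(C_R)\big),\qquad U_{j-1}(v')=T_{j-1}(U_{j-2}(L))+T_{j-1}(S_R).$$
The two terms that belong to $R$ add up to $U_{j-1}(R)$. With (1) we obtain
$$U_j(v)=T_j\big(U_{j-2}(L)+U_{j-1}(R)\big).\tag{6}$$

Let $\lambda(z)$ be the distance of node $z$ from the root, where an edge to a left child counts 2 and an edge to a right child counts 1. Put $h'=\lceil h/2\rceil$. Call the subtrees of height $h'$ *groups*, and number them $b=0,1,\dots$ from the left. There are at most $\sqrt m$ groups, each with $2^{h'}\le\sqrt m$ leaves.

A variable in column $c$ of a leaf $\xi$ in group $b$ gets the *key* $c+\lambda(\xi)+b$. The ordering $\sigma$ sorts the variables by key and breaks ties arbitrarily.

**Lemma 5.** *In the sum-first compressor tree, each word bit has width $m^{O(1)}$ under $\pi_0$ and width $2^{O(\sqrt m)}$ under $\sigma$.*

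*Proof.* Each output bit of a first CSA is a combination of three bits delivered by nodes. By (4), it therefore suffices to consider $f=U_j(v)[k]$ for a node $v$ and $k\in\{j,j+1\}$.

For the nodes $z$ in the subtree of $v$, put
$$\theta(z)=j+\lambda(v)-\lambda(z),\qquad y_z=U_{\theta(z)}(z).$$
Then $j-2h\le\theta(z)\le j$. At a leaf, $y_z$ is a partial sum. At an inner node, (6) says that $y_z$ is $T_{\theta(z)}$ applied to the sum of the values of its children. Only the residues of the $y_z$ modulo $2^{j+2}$ matter for $f$. A number with no ones below position $j-2h$ has at most $2^{2h+2}=m^2$ possible residues.

*The ordering $\pi_0$.* At any cut, the subtree of $v$ has a leaf $z_0$ such that its leaves to the left of $z_0$ are completely read and those to the right are completely unread. Let $z_0,z_1,\dots,z_q=v$ be the path to $v$, and let $\bar z_t$ be the sibling of $z_t$. Induction along this path, using (1), gives
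$$y_v=T_j\Big(y_{z_0}+\sum_{t<q}T_{\theta(z_t)}(y_{\bar z_t})\Big).$$
Each term under the summation sign depends only on read or only on unread variables. The partial sum $y_{z_0}$ splits into two terms of this kind. The subfunction is thus determined by the residue of the total of the read terms, and the width is at most $m^2$.

*The ordering $\sigma$.* At any cut there is a $\tau$ such that all keys below $\tau$ are read and all keys above $\tau$ are unread. In a leaf $\xi$, only the columns $\theta(\xi)+d$ with $0\le d\le2h+1$ can influence $f$. Set all other variables to 0.

For group $b$, put $d_b=\tau-j-\lambda(v)-b$. In this group, a variable in column $\theta(\xi)+d$ is read if $d<d_b$ and unread if $d>d_b$. We distinguish three kinds of groups, considering only their parts in the subtree of $v$.

1. Groups with $d_b<0$ contain no relevant read variable.

2. In groups with $d_b>2h+1$, all relevant variables are read. Their leaves form an initial segment of the leaves below $v$, hence a disjoint union of at most $h+1$ complete subtrees. We record the residue of $y_z$ at the root of each subtree. This takes $O(h^2)$ bits.

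3. For each $d$ with $0\le d\le2h+1$, at most one group has $d_b=d$. Let $t$ be the minimum of $\lfloor d/2\rfloor$, $h'$ and the height of $v$. The considered part of this group has at most $2^{h'-\lfloor d/2\rfloor}+1$ nodes $z$ of height $t$. Every leaf $\xi$ below such a node satisfies
$$\theta(z)-2t\le\theta(\xi)\le\theta(z)-t.$$
Its unread variables lie in columns $\ge\theta(\xi)+d\ge\theta(z)$, so their contribution to $y_\xi$ passes unchanged through all truncations up to $z$. Thus $y_z$ is the sum of a partial sum of unread variables and the value $y_z^0$ obtained by setting these variables to 0. The number $y_z^0$ has no ones below position $\theta(z)$, and
$$y_z^0<\sum_\xi2\cdot2^{\theta(\xi)+d+1}\le2^{\theta(z)+d+2}.$$
We record it with $d+2$ bits.

The recorded values determine the subfunction of $f$. Their total length is at most
$$O(h^2)+\sum_{d=0}^{2h+1}(d+2)\big(2^{h'-\lfloor d/2\rfloor}+1\big)=O(\sqrt m).\qquad∎$$

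**Theorem 5.** *With a final RCA and a suitable ordering, static symbolic simulation takes time*

1. *$2^{O(\sqrt{m\log m})}\,n^{O(1)}$ for the Wallace tree and for every compressor tree;*
2. *$2^{O(\min(n,\sqrt m))}(mn)^{O(1)}$ for the sum-first compressor tree.*

*Proof.* For the first part, use $\pi_B$ with $B=\lceil\sqrt{m/\log m}\rceil$. If $q$ is the first column that is not completely read, then no variable in a column $\ge q+\lceil m/B\rceil$ is read. Lemmas 1 and 4 bound all widths by $2^{O(\sqrt{m\log m})}$.

For the second part, use $\pi_0$ if $n\le\sqrt m$. Lemma 1 with $q=0$ and $k=n$ bounds the widths of the outputs by $m2^n$. If $n>\sqrt m$, use $\sigma$. The key of a variable exceeds its column by an amount between 0 and $2h+\sqrt m$, so Lemma 1 applies at every cut with $k=O(\sqrt m)$. In both cases, Lemma 5 covers the word bits.

Remark 1 gives the run times. ∎

### 6.3 Reordering

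The two conflicting requirements on the ordering can be met one after the other.

**Theorem 6.** *With a final RCA, symbolic simulation with reordering takes time $(mn)^{O(1)}$ for the sum-first compressor tree. It takes time $m^{O(\log m)}n^{O(1)}$ for the Wallace tree and for every compressor tree.*

*Proof.* Let $\omega$ bound the widths of the word bits under $\pi_0$. By Lemmas 5 and 4, we can take $\omega=m^{O(1)}$ in the first case and $\omega=m^{O(\log m)}$ in the second. Simulate all CSAs under $\pi_0$, and keep only the bits of $S$ and $C$.

For $j=0,\dots,n-1$, put $q=\max(0,j-H)$. Let $\rho_j$ read the columns below $q$ as in $\pi_m$, followed by all other variables as in $\pi_0$. Step $j$ changes the ordering to $\rho_j$, simulates full adder $j$ of the RCA, and releases its inputs and internal signals.

Under $\rho_j$, the BDDs present during step $j$ are bounded as follows.

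- The bits $S[c],C[c]$ with $c\ge j$ depend only on columns $\ge q$. Their widths are still at most $\omega$.
- The outputs $s_0,\dots,s_j$ have width at most $m2^{H+1}=m^{O(1)}$. This follows from Lemma 1, with $k=1$ at the cuts within the first $q$ columns and with $k=H+1$ at all later cuts.
- Both carries and the internal signals of full adder $j$ are combinations of $s_j$, $S[j]$ and $C[j]$.

Each BDD that is converted from $\rho_j$ to $\rho_{j+1}$ is present in both steps. Its old and new sizes are therefore $(mn\omega)^{O(1)}$, and so is the time for the conversion.

Finally, convert the outputs to $\pi_m$, where they have width at most $2m$. They can then be compared with the specification, whose BDDs are built by Theorem 1. ∎

## 7 Conclusion

Polynomial symbolic simulation extends from two operands to many for adder trees and the carry save array. The block adder shows that this is compatible with linear size and logarithmic depth. For the Wallace tree and for compressor trees it fails under every static ordering, although the output functions are the same. With $n$ operands of $n$ bits and a final RCA, the sum-first compressor tree needs time $2^{\Theta(\sqrt n)}$ under the best static ordering and polynomial time with reordering.

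Two questions remain open for the Wallace tree. The exponents of the static bounds differ by a factor of $\sqrt{\log n}$, and we do not know whether reordering makes its simulation polynomial. It would also be useful to characterize all carry save networks that admit a polynomial static simulation, since Theorem 3 gives only a sufficient condition for failure.
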